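\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\Ex}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Optimal exponential bounds in classification for arbitrary convex classes of regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary classification when the regression function belongs to a given class $\G$ and the marginal distribution is restricted only by the margin condition with exponent $\alpha$. For every non-degenerate convex class $\G$, we determine the minimax excess risk and the minimax accuracy confidence function $AC_n$ up to constants. The answer depends on $\G$ only through a shattering dimension $D(t)$ measured at the decision level. If $t_n$ balances $D(t)$ and $nt^{2+\alpha}$, then the minimax risk is of order $\lambda_n=t_n^{1+\alpha}$, the function $AC_n$ stays bounded away from zero below this level, and $-\log AC_n(\lambda)\asymp n\lambda^{\frac{2+\alpha}{1+\alpha}}$ above it. There are no logarithmic factors, no entropy assumptions and no conditions on the growth of $D$. The upper bounds hold for all classes, convex or not. The characterization extends to a general margin condition if and only if its profile is doubling. Our main tool is an analogue of Dudley's entropy bound for partial classifiers: for any measure on a finite set, a class of partial classifiers of VC dimension $V$ has an exact extension whose $L_1$-entropy is at most $V\,\mathrm{polylog}(1/\eps)$ at all scales.
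\end{abstract}

{\footnotesize {\bf AMS classification:} 62H30, 62G08, 62C20, 68Q32}

{\footnotesize {\bf Key words and phrases:} classification, margin condition, accuracy confidence function, minimax rate, scale-sensitive dimension, partial concept class, reject option}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\X\times\{-1,1\}$ with distribution $P$. We write $\mu$ for the law of $X$ and $g(x)=E(Y|X=x)$ for the regression function. Thus $g=2\eta-1$, where $\eta(x)=P(Y=1|X=x)$. A {\it prediction rule} $f:\X\to\{-1,1\}$ has risk $R(f)=P(Y\ne f(X))$. The minimal risk $R^*$ is attained by $f^*=\sign g$, with $\sign 0=1$, and the {\it excess risk} of $f$ is
$$
\Ex(f)\triangleq R(f)-R^*=\int |g|\,I_{\{f\ne f^*\}}\,d\mu .
$$
A {\it classifier} $\hat f_n$ is a prediction rule computed from $n$ independent copies of $(X,Y)$. The minimax {\it accuracy confidence function} of a class $\M$ of distributions is
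$$
AC_n(\M,\lambda)\triangleq\inf_{\hat f_n}\sup_{P\in\M}\PP\big(\Ex(\hat f_n)\ge\lambda\big).
$$

In regression, the corresponding function was described by DeVore {\it et al.} \cite{DKPT} for every class with polynomial entropy. Its study in classification was started in \cite{Pent}. That paper proves the bound $C\exp\{-cn\lambda^{\frac{2+\alpha}{1+\alpha}}\}$ for $\lambda\ge Cn^{-\frac{1+\alpha}{2+\alpha+r}}$, when the margin exponent is $\alpha$ and $g$ lies in a class with sup-norm entropy $O(\eps^{-r})$. It also shows that this bound is attained by H\"older classes, in agreement with the rates of Audibert and Tsybakov \cite{AT}. These results do not say what the $AC$-function of a {\it given} class is. A class can have infinite entropy and still allow fast classification, since the behavior of $g$ away from the decision level need not be learned. Our aim is to find the quantity that does determine the $AC$-function.

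\smallskip
{\bf Margin condition.} {\it Fix $\tau\in(0,1/2]$. A profile is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(\tau)\le1/2$ and $\omega=1$ on $(\tau,\infty)$. The distribution $P$ satisfies the Margin condition with profile $\omega$ if}
\begin{equation}\label{margin}
\mu(|g|<t)\le\omega(t),\qquad\forall\,t>0 .
\end{equation}
{\it The profile is doubling if $\omega(2t)\le K\omega(t)$ for some $K$ and all $t>0$.}
\smallskip

The condition of Tsybakov \cite{Tsy04} is the case $\omega(t)=C_Mt^\alpha$, $t\le\tau$, with $0<\alpha<\infty$. We call this the {\it power profile}. As in \cite{Tsy04}, the set $\{g=0\}$ is counted on the left side of \eqref{margin}. For a class $\G$ of measurable functions $\X\to[-1,1]$, let $\M(\G,\omega)$ be the set of all $P$ that satisfy \eqref{margin} and have $g\in\G$.

We say that $\G$ {\it $t$-shatters} the points $x_1,\dots,x_d$ if for every $\sigma\in\{-1,1\}^d$ there is $g\in\G$ with $\sigma_ig(x_i)\ge t$ for all $i$. The supremum of such $d$, or $0$ if there is none, is the {\it margin dimension} $V(\G,t)$. It is the fat-shattering dimension \cite{ABCH} with all levels fixed at zero, and it may be finite when the latter is infinite. Since \eqref{margin} forces $|g|\ge\tau$ somewhere, the relevant quantity is
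\begin{equation}\label{defD}
D(t)\triangleq\sup_{x_0\in\X,\ y_0=\pm1}V\big(\{g\in\G:\ y_0g(x_0)\ge\tau\},\,t\big)\ \le\ V(\G,t).
\end{equation}
The function $D$ is nonincreasing and vanishes for $t>1$. Set
\begin{equation}\label{deftn}
t_n\triangleq\inf\{t>0:\ D(t)+1\le nt^2\omega(t)\}\in[n^{-1/2},1],\qquad \lambda_n\triangleq t_n\omega(t_n).
\end{equation}
We call $\G$ {\it solid} if $mg\in\G$ for all $g\in\G$ and all measurable $m:\X\to[0,1]$. Any model that restricts only the Bayes rule is of this type. We call $\G$ {\it non-degenerate} if $D(t_0)\ge2$ for some $t_0\in(0,\tau]$.

Our main results are as follows. Let $\G$ be any non-degenerate class that is convex or solid, let $\omega$ be the power profile, and let $\M=\M(\G,\omega)$. Then, for all $n$,
\begin{gather}
AC_n(\M,\lambda)\ge1/8,\qquad 0<\lambda\le c\lambda_n,\label{main1}\\
\tfrac14\exp\{-Cn\lambda^{\frac{2+\alpha}{1+\alpha}}\}\le AC_n(\M,\lambda)\le C\exp\{-cn\lambda^{\frac{2+\alpha}{1+\alpha}}\},\quad C\lambda_n\le\lambda\le\lambda_0,\label{main2}\\
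\inf_{\hat f_n}\sup_{P\in\M}\E\,\Ex(\hat f_n)\asymp\lambda_n .\label{main3}
\end{gather}
The constants depend only on $\alpha,C_M,\tau$ and $t_0$. A single classifier attains all the upper bounds, and these require no structural assumption on $\G$. Theorems \ref{th:upper} and \ref{th:lower} give these results for every doubling profile. Theorem \ref{th:irregular} shows that for every other profile the function $D$ does not determine the order of the minimax risk.

Let us compare this with earlier work. Upper bounds with additional powers of $\log n$ can be derived from covering numbers \cite{ABCH} or sample compression \cite{AHHM}. The difficulty lies in the exact order. Even when the Bayes rule belongs to a VC class, a logarithmic gap in the bounds of Massart and N\'ed\'elec \cite{MN} remained open for twenty years. It was closed recently by Hanneke, Wang and Xu \cite{HWX}. Their rate is the case of \eqref{main1}--\eqref{main3} in which $D$ is constant. We follow them in splitting the space into regions of decreasing margin. The use of a reject option to obtain fast rates goes back to Bousquet and Zhivotovskiy \cite{BZ}.

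The arguments of \cite{BZ,HWX} rely on uniform convergence over a VC class of prediction rules, and no such class is available here. What has finite VC dimension is the class of {\it partial} rules $\sign(g)I_{\{|g|\ge t\}}$, which are undefined where the margin is small. Alon, Hanneke, Holzman and Moran \cite{AHHM} showed that a class of partial rules of dimension one may have no extension of finite VC dimension. Small families of approximate extensions were constructed by Alon, Hanneke, Moran and Waknine \cite{AHMW}, and Zou \cite{Zou} used them to obtain the optimal rate for agnostic learning of partial rules. These results do not suffice for our purpose. The agnostic model counts an undefined value as an error, which here would cost $\mu(|g|<t)$ instead of $t\mu(|g|<t)$. An approximate extension may err exactly where $|g|$ is large, and making the exceptional set negligible brings back the logarithms.

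We therefore prove in Section \ref{sec:ext} that, for each measure, there is an {\it exact} extension whose entropy is small at all scales at once. In Section \ref{sec:reject} we use it to build a classifier with a reject option, and in Section \ref{sec:upper} we iterate this classifier. Section \ref{sec:lower} contains the lower bounds and examples. As in \cite{Pent}, the results concern the worst case over marginal distributions. Our classifiers are not computationally efficient, and the constants are large.

Below, $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Points of $\X$ are assumed measurable. Our procedures use $\G$ only through the finite list of patterns of the inequalities $\pm g(x_i)\ge t$, $\pm g(x_i)\ge\tau$ that $\G$ realizes on a tuple $(x_i)$. We assume that this list is a measurable function of the tuple, as it is for countable $\G$.

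\section{Entropy of extensions of partial rules}\label{sec:ext}

In this section, $\X$ is a finite set and $\mu$ is a probability measure that charges every point. A {\it partial rule} is a function $\chi:\X\to\{-1,0,1\}$. A prediction rule {\it extends} $\chi$ if it equals $\chi$ on $\{\chi\ne0\}$. The VC dimension of a class $\mathcal H$ of partial rules is $V(\mathcal H,1)$.

\begin{theorem}\label{th:ext}
Let $\mathcal H$ have VC dimension at most $V$, where $V\ge1$ is an integer. Then there is a class $\F$ of prediction rules that contains an extension of every $\chi\in\mathcal H$ and has the following property. For each $\eps\in(0,1]$ there is a set $\F_\eps$ of prediction rules such that
$$
\log|\F_\eps|\le CV\log^{22}(e/\eps),\qquad \max_{f\in\F}\,\min_{f'\in\F_\eps}\mu(f\ne f')\le\eps .
$$
\end{theorem}

For everywhere defined rules, the bound holds with exponent $1$ by Dudley's theorem \cite{Dudley}. For partial rules, $\F$ must depend on $\mu$. Otherwise it would have VC dimension $O(V)$, contrary to the examples in \cite{AHHM}.

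We may assume that $\mathcal H$ contains a nonzero element. Call a probability measure $\nu$ on $\X\times\{-1,1\}$ {\it realizable} if, for some $\chi\in\mathcal H$, we have $y=\chi(x)$ for $\nu$-almost all $(x,y)$. Write $\nu(U)=\nu(U\times\{-1,1\})$ and $\langle w,\nu\rangle=\int yw(x)\,d\nu$.

We use the one-inclusion algorithm of Haussler, Littlestone and Warmuth \cite{HLW}, which applies to partial rules \cite{Long,AHHM}: {\it from $k$ independent observations of a realizable $\nu$, it produces a prediction rule $\hat f$ with $\E\,\nu(y\ne\hat f(x))\le V/(k+1)$.} Given $U\subset\X$, change all labels and all values of $\chi$ outside $U$ to $1$. This does not increase the VC dimension. Running the algorithm on the modified data, we get $\hat w=\hat fI_U$ such that
\begin{equation}\label{oig}
\E\langle\hat w,\nu\rangle\ge\nu(U)-2V/k .
\end{equation}
For integers $a\ge1$, define
$$
\W_a\triangleq\{w:\X\to\{-1,0,1\}:\ \mu(w\ne0)\le e^{1-a}\},\qquad B_a\triangleq2^{21}Va^{12}.
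$$
The next lemma is the central step. It gives a function that correlates with a random realizable measure. The cost $B_a$ of guessing this function is large only if its support is exponentially small.

\begin{lemma}\label{lem:guess}
Let $\nu$ be a random realizable measure taking finitely many values. Then there exist $a\ge1$ and a nonrandom $w\in\W_a$ such that
$$
\PP\Big(\langle w,\nu\rangle\ge\frac1{8a^2}\Big)\ge e^{-B_a}.
$$
\end{lemma}

\begin{proof}
Given $\nu$, let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with law $\nu$. Put $m_a=16Va^2$. Call $a$ {\it attainable} if there is a map $A$ with values in $\W_a$ such that
\begin{equation}\label{attain}
\E\langle A(Z_1,\dots,Z_{m_a}),\nu\rangle\ge\frac1{2a^2}.
\end{equation}
By \eqref{oig} with $U=\X$, the value $a=1$ is attainable. Large values are not, since then $\W_a=\{0\}$. Let $a$ be the largest attainable value, let $A$ satisfy \eqref{attain}, and set
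$$
m=m_a,\qquad b=2^{13}a^8,\qquad M=4Vb^2 .
$$
Note that $M+m\le m_b/2$.

Consider the predictive densities $u_k(x)=\PP(X_{k+1}=x\,|\,Z_1,\dots,Z_k)/\mu(x)$. Let $k\le m_b/2$ and $j\ge b$. The set $U=\{u_k\ge e^{j-1}\}$ has $\mu(U)\le e^{1-j}$, and it is determined by the first half of a sample of size $m_j$. Applying \eqref{oig} to the second half gives an element $\hat w$ of $\W_j$ with $\E\langle\hat w,\nu\rangle\ge\E\nu(U)-1/(4j^2)$. Since $j$ is not attainable,
$$
\PP\big(\log u_k(X_{k+1})\ge j-1\big)=\E\,\nu(U)\le j^{-2}.
$$
Hence $\E\log u_k(X_{k+1})\le b-1+\sum_{j\ge b}j^{-2}\le b$.

Let $S'=(Z_1,\dots,Z_M)$ and $S=(Z_{M+1},\dots,Z_{M+m})$. Their mutual information $\mathcal I$ is at most the expected Kullback divergence between the law of $S$ given $S'$ and any fixed law. For the fixed law, take $m$ independent points from $\mu$ with uniform labels. The chain rule gives
\begin{equation}\label{info}
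\mathcal I\le\sum_{k=M}^{M+m-1}\E\log\big(2u_k(X_{k+1})\big)\le m(b+\log2).
\end{equation}
Put $T=M^{-1}\sum_{i\le M}Y_i\,A(S)(X_i)$ and $\Omega=\{T\ge1/(4a^2)\}$. We have $T\le1$, and $\E T\ge1/(2a^2)$ by \eqref{attain}. Therefore $\PP(\Omega)\ge1/(4a^2)$. Let $\mathbb Q$ be the product of the laws of $S$ and $S'$. The data processing inequality gives $\PP(\Omega)\log(1/\mathbb Q(\Omega))\le\mathcal I+\log2$. By \eqref{info},
$$
\log(1/\mathbb Q(\Omega))\le8a^2mb=B_a/2 .
$$
On the other hand, under $\mathbb Q$ the function $A(S)$ is independent of $S'$. Hoeffding's inequality, applied conditionally on $\nu$ for each fixed $w$, yields
$$
\mathbb Q(\Omega)\le\max_{w\in\W_a}\PP\Big(\langle w,\nu\rangle\ge\frac1{8a^2}\Big)+\exp\Big(-\frac M{128a^4}\Big).
$$
The last term equals $e^{-B_a}$. So the maximum is at least $e^{-B_a/2}-e^{-B_a}\ge e^{-B_a}$.
\end{proof}

We now combine the minimax theorem with sampling, as in the compression scheme of Moran and Yehudayoff \cite{MY}. A passage from random to finite families of approximations also appears in \cite{AHMW}.

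\begin{proof}[Proof of Theorem \ref{th:ext}]
{\it Step 1: real-valued extensions.} Consider the game in which one player chooses a pair $(a,w)$ with $0\ne w\in\W_a$, the other chooses a realizable $\nu$, and the payoff is $e^{B_a}I_{\{8a^2\langle w,\nu\rangle\ge1\}}$. The payoff matrix has finitely many rows, hence finitely many distinct columns. By Lemma \ref{lem:guess} and the minimax theorem, there is a distribution $\pi$ on the pairs such that
\begin{equation}\label{game}
\sum_{(a,w)}\pi(a,w)\,e^{B_a}I_{\{8a^2\langle w,\nu\rangle\ge1\}}\ge1\quad\text{for all realizable }\nu .
\end{equation}
Define the compact convex set
$$
\K=\Big\{\sum_{(a,w)}\rho(a,w)\,8a^2w:\ \rho\text{ is a probability distribution},\ \rho(a,w)\le e^{B_a}\pi(a,w)\Big\}.
$$
Take $\rho$ proportional to the terms of \eqref{game}. This shows that every realizable $\nu$ admits $F\in\K$ with $\langle F,\nu\rangle\ge1$. A second application of the minimax theorem gives, for each $\chi\in\mathcal H$, a function $F_\chi\in\K$ with
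\begin{equation}\label{realext}
\chi(x)F_\chi(x)\ge1\quad\text{whenever }\chi(x)\ne0 .
\end{equation}

{\it Step 2: covering $\K$ in measure.} Let $\delta_k=1/(8k^2)$, $k\ge1$. We claim that there is $\mathcal N_k\subset\K$ with $\log|\mathcal N_k|\le CVk^{21}$ such that every $F\in\K$ admits $F'\in\mathcal N_k$ with
\begin{equation}\label{close}
\mu(|F-F'|>\delta_k)\le e^{-k}.
\end{equation}
Choose an integer $1\le l\le Ck$ such that $8a^2e^{1-a}\le\delta_ke^{-k}/16$ for all $a>l$. Put $\Phi(a,w)=8a^2wI_{\{a\le l\}}$. Let $F\in\K$ correspond to $\rho$. Then $\|F-\E_\rho\Phi\|_{L_1(\mu)}\le\delta_ke^{-k}/16$, so that
$$
\mu(|F-\E_\rho\Phi|>\delta_k/4)\le e^{-k}/4 .
$$
Let $\bar\Phi$ be the average of $r$ independent copies of $\Phi$ under $\rho$. Since $|\Phi|\le8l^2$, Hoeffding's inequality gives $\PP(|\bar\Phi(x)-\E_\rho\Phi(x)|>\delta_k/4)\le e^{-k}/8$ for every $x$, with some $r\le Ck^9$ depending only on $k$. By Markov's inequality, the event
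$$
\Omega_F=\big\{\mu(|\bar\Phi-F|>\delta_k/2)\le e^{-k}/2\big\}
$$
has probability at least $1/2$.

Let $\pi'$ be the equal mixture of the law of $\Phi$ under $\pi$ and the point mass at the zero function. The law of $\Phi$ under $\rho$ is bounded by $2e^{B_l}\pi'$. So, if the $r$ copies are drawn from $\pi'$ instead, every event $\Omega_F$ has probability at least $\frac12(2e^{B_l})^{-r}$. If $F$ and $F'$ violate \eqref{close}, then $\Omega_F$ and $\Omega_{F'}$ are disjoint. Hence a subset of $\K$ in which all pairs violate \eqref{close} has at most $2(2e^{B_l})^r$ elements. A maximal such subset can be taken as $\mathcal N_k$.

{\it Step 3: rounding.} Fix $\chi$, and let $F_k\in\mathcal N_k$ approximate $F_\chi$ as in \eqref{close}. Put $\theta_1=0$ and $\theta_k=\theta_{k-1}+\delta_{k-1}+\delta_k$, so that $\theta_k<1/2$. Let $f_1=\sign F_1$. Obtain $f_k$ from $f_{k-1}$ by changing the sign at the points where $f_{k-1}F_k<-\theta_k$. Then $f_kF_k\ge-\theta_k$ for all $k$. A change of sign at step $k$ therefore implies $|F_k-F_{k-1}|>\delta_k+\delta_{k-1}$, and so
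$$
\mu(f_k\ne f_{k-1})\le e^{-k}+e^{1-k}.
$$
As $\X$ is finite and $\mu$ charges every point, $f_k$ is eventually equal to some rule $f$, and $F_k\to F_\chi$ everywhere. Thus $fF_\chi\ge-1/2$. In view of \eqref{realext}, $f$ extends $\chi$.

Let $\F$ consist of these rules $f$. We have $\mu(f\ne f_k)\le3e^{-k}$. The rule $f_k$ is determined by $F_1,\dots,F_k$, so it takes at most $\exp(CVk^{22})$ values as $\chi$ varies. It remains to choose $k=\lceil\log(3/\eps)\rceil$.
\end{proof}

\section{Upper bound for classifiers with a reject option}\label{sec:reject}

We return to a general space $\X$ and allow a classifier to take the value $0$, which means that it rejects the point. The next result bounds separately the errors and the rejected region. It does not use the Margin condition.

\begin{proposition}\label{prop:reject}
Let $0<2t\le h\le1$, $\eps\in(0,1]$, $V=\max(V(\G,t),1)<\infty$ and $H=V\log^{22}(e/\eps)$. For every measurable $G\subset\X$ there is a classifier $\hat\psi:\X\to\{-1,0,1\}$ based on $m$ observations with the following property. If $g\in\G$ and $s>0$, then with probability at least $1-2e^{-s}$,
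\begin{align}
\int_G|g|\,I_{\{|g|\ge t,\ \hat\psi=-f^*\}}\,d\mu&\le C_0\Big(\frac{H+s}{mh}+\eps h\mu(G)\Big),\label{rej1}\\
\int_G\max(|g|,h)\,I_{\{\hat\psi=0\}}\,d\mu&\le C_0\Big(\frac{H+s}{mh}+\eps h\mu(G)+h\mu(|g|<7h)\Big).\label{rej2}
\end{align}
Here $C_0\ge1$ is an absolute constant.
\end{proposition}

We first solve a sequential problem on $N$ fixed points. A {\it strategy} assigns to each $i\le N$ and each $(y_1,\dots,y_{i-1})$ a probability vector $q_i=(q_i(-1),q_i(0),q_i(1))$.

\begin{lemma}\label{lem:regret}
Let $\F\subset\{-1,1\}^N$ satisfy the entropy bound of Theorem \ref{th:ext} for the uniform measure. Then there is a strategy such that, for all $y\in\{-1,1\}^N$ and $f\in\F$,
\begin{equation}\label{regret}
\sum_{i=1}^Nq_i(-f_i)(f_iy_i+h)\le\Gamma,\qquad\sum_{i=1}^Nq_i(0)(f_iy_i-3h)\le\Gamma,
\end{equation}
where $\Gamma=C(H/h+\eps hN)$.
\end{lemma}

\begin{proof}
We use minimax duality as in \cite{AABR}. Strategies form a compact convex set, and the maximum over $f$ of the two sums is convex and continuous in the strategy. It therefore suffices, for each distribution of $y$, to find a strategy for which the expectation of this maximum is at most $\Gamma$.

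Let $\bar y_i=\E(y_i|y_1,\dots,y_{i-1})$ and $\xi_i=y_i-\bar y_i$. Let $q_i$ be the point mass at $\sign\bar y_i$ if $|\bar y_i|\ge2h$, and at $0$ otherwise. Each sum in \eqref{regret} is then bounded by
$$
T_f=M_f-h\sum_i|v_i(f_i)|,\qquad M_f=\sum_iv_i(f_i)\xi_i,
$$
where $v_i(f_i)=f_iq_i(-f_i)$ for the first sum and $v_i(f_i)=f_iq_i(0)$ for the second. These coefficients are predictable and take values in $\{-1,0,1\}$. By Hoeffding's lemma, $\E e^{2hT_f}\le1$ for every $f\in\{-1,1\}^N$. Therefore
$$
\E\max_{f\in\F_\eps}(T_f)_+\le\frac{\log(1+|\F_\eps|)}{2h}\le\frac{CH}h .
$$
For $f\in\F$, let $f^k$ be a nearest point of $\F_{2^{-k}\eps}$, $k\ge0$. Then $f^k=f$ for large $k$, and
$$
T_f\le T_{f^0}+\eps hN+\sum_{k\ge0}|M_{f^{k+1}}-M_{f^k}| .
$$
The $k$th difference is a martingale sum with at most $2^{1-k}\eps N$ bounded nonzero terms, at nonrandom positions. There are at most $\exp(C(k+2)^{22}H)$ such differences. By Azuma's inequality, the expected maximum over $f$ of the last sum is at most
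$$
C\sum_{k\ge0}\sqrt{2^{-k}\eps N(k+2)^{22}H}\le C\sqrt{\eps NH}\le C(H/h+\eps hN).
$$
Adding the bounds for the two choices of $v_i$ completes the proof.
\end{proof}

The passage from sample points to new points in the next proof adapts the suffix averaging argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}.

\begin{proof}[Proof of Proposition \ref{prop:reject}]
For a probability vector $q$ on $\{-1,0,1\}$, define
\begin{align*}
\ell_1(q,x)&=I_G(x)\,|g(x)|\,I_{\{|g(x)|\ge t\}}\,q(-f^*(x)),\\
\ell_2(q,x)&=I_G(x)\max(|g(x)|,h)\,q(0).
\end{align*}
Both losses are linear in $q$ and take values in $[0,1]$.

{\it Step 1: losses at the sample points.} Take $k\le m$ observations. Keep the $N$ of them that fall in $G$, number them $1,\dots,N$ in their order, and reject the other points. On $\{1,\dots,N\}$, the partial rules
$$
i\mapsto\sign(g'(X_i))I_{\{|g'(X_i)|\ge t\}},\qquad g'\in\G,
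$$
have VC dimension at most $V$. Apply Theorem \ref{th:ext} to them, and run the strategy of Lemma \ref{lem:regret} on the labels.

Condition on the design points and write $g_i=g(X_i)$. Let $f\in\F$ extend the partial rule of $g$. Then $f_ig_i=|g_i|$ if $|g_i|\ge t$, and $f_ig_i\ge-h/2$ otherwise. For predictable $p_i\in[0,1]$, Hoeffding's lemma gives
$$
\E\exp\Big(h\sum_ip_if_i(g_i-Y_i)-\frac{h^2}2\sum_ip_i\Big)\le1 .
$$
We use this with $p_i=q_i(-f_i)$ and with $p_i=q_i(0)$. Together with \eqref{regret}, it gives
\begin{align*}
\E\exp\Big(h\sum_iq_i(-f_i)(f_ig_i+h/2)\Big)&\le e^{h\Gamma},\\
\E\exp\Big(h\sum_iq_i(0)(f_ig_i-7h/2)\Big)&\le e^{h\Gamma}.
\end{align*}
Moreover,
\begin{align*}
\ell_1(q_i,X_i)&\le q_i(-f_i)(f_ig_i+h/2),\\
\tfrac12\ell_2(q_i,X_i)&\le q_i(0)(f_ig_i-7h/2)+8hI_{\{|g_i|<7h\}} .
\end{align*}
Now integrate over the design, using $\E e^{\zeta}\le e^{C\E\zeta}$ for nonnegative variables $\zeta$ bounded by an absolute constant. For $\ell=\ell_j$, $j=1,2$, the total loss $L$ over the $k$ points satisfies
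\begin{equation}\label{mgf}
\E e^{hL/2}\le e^{\Lambda_j},
\end{equation}
where $\Lambda_1=C(H+m\eps h^2\mu(G))$ and $\Lambda_2=\Lambda_1+Cmh^2\mu(|g|<7h)$.

{\it Step 2: losses at new points.} Run this procedure on each of the $k!$ orderings of the first $k$ observations. Let $q_{k,i}$ be the average of the vectors assigned to the $i$th observation. A strategy does not see the current label, so $q_{k,k}$ does not depend on $Y_k$. We can thus write $q_{k,k}=\hat q_k(X_k)$, where the function $\hat q_k$ is determined by the first $k-1$ observations. Fix $\ell=\ell_j$ and put
$$
L_k=\sum_{i\le k}\ell(q_{k,i},X_i),\qquad\zeta_k=\ell(q_{k,k},X_k),\qquad r_k=\int\ell(\hat q_k(x),x)\,d\mu(x).
$$
In what follows, sums and averages are over $m/2<k\le m$. Let $\bar L$ be the average of the $L_k$. By exchangeability and Jensen's inequality, \eqref{mgf} holds for each $L_k$ and for $\bar L$. Also $\sum L_k/k\le\bar L$.

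Let $\mathcal S_k$ be the $\sigma$-field of events invariant under permutations of the first $k$ observations. These $\sigma$-fields decrease with $k$. The variable $\zeta_k$ is $\mathcal S_{k-1}$-measurable, and $\E(\zeta_k|\mathcal S_k)=L_k/k$. In the forward direction, the conditional mean of $\zeta_k$ given the first $k-1$ observations is $r_k$. For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Successive conditioning in the two directions gives
$$
\E\exp\Big(\frac h4\Big[\sum\zeta_k-2\bar L\Big]\Big)\le1,\qquad
\E\exp\Big(\frac h4\Big[\frac12\sum r_k-\sum\zeta_k\Big]\Big)\le1 .
$$
Combining these with \eqref{mgf} by H\"older's inequality, we get $\E\exp(\frac h{24}\sum r_k)\le e^{\Lambda_j/3}$. Let $\bar q$ be the average of the $\hat q_k$. By Markov's inequality, with probability at least $1-e^{-s}$,
$$
\int\ell_j(\bar q(x),x)\,d\mu(x)\le\frac2m\sum r_k\le\frac{48(\Lambda_j+s)}{mh}.
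$$
Finally, let $\hat\psi(x)$ be a value to which $\bar q(x)$ gives the largest mass. This mass is at least $1/3$, so \eqref{rej1} and \eqref{rej2} follow.
\end{proof}

\section{Upper bounds in terms of the margin dimension}\label{sec:upper}

We begin with an inequality that holds for all marginal distributions.

\begin{theorem}\label{th:oracle}
For any class $\G$ and any $t\in(0,1/2]$ there is a classifier $\hat f_{n,t}$ with the following property. If $g\in\G$ and $s\ge1$, then with probability at least $1-e^{-s}$,
$$
\Ex(\hat f_{n,t})\le C\Big(t\int\exp\big\{-(|g|/t)^{1/100}\big\}\,d\mu+\frac{V(\G,t)+s}{nt}\Big).
$$
\end{theorem}

\begin{proof}
We may assume that $V(\G,t)<\infty$ and $nt\ge4$. Let $J=\lfloor\log_2(1/t)\rfloor$ and, for $j\ge1$,
$$
h_j=2^jt,\qquad n_j=\lfloor2^{-j/2}n/4\rfloor,\qquad\eps_j=(2C_0)^{-1}\exp(-2^{j/88}).
$$
Then $\sum_jn_j\le n$, and $n_j\ge2^{-j/2}n/8$ for $j\le J$.

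Put $G_J=\X$. For $j=J,\dots,1$, apply Proposition \ref{prop:reject} to $n_j$ fresh observations with $G=G_j$, $h=h_j$ and $\eps=\eps_j$. Denote the result by $\hat\psi_j$, and let $G_{j-1}=G_j\cap\{\hat\psi_j=0\}$. Define $\hat f_{n,t}=\hat\psi_j$ on $G_j\setminus G_{j-1}$ and $\hat f_{n,t}=1$ on $G_0$.

At stage $j$ we use the proposition conditionally on the earlier stages, with $s+j+2$ in place of $s$. The total probability of failure is less than $e^{-s}$. Since $\log^{22}(e/\eps_j)\le C2^{j/4}$, the first term in the parentheses of \eqref{rej1} and \eqref{rej2} is at most
$$
e_j\triangleq C\,2^{-j/4}\,\frac{V(\G,t)+s}{nt}.
$$
Set $b_j=\int_{G_j}\max(|g|,h_{j+1})\,d\mu$ and $p_j=h_j\mu(|g|<7h_j)$. We have $h_j\mu(G_j)\le b_j$. Also $b_J=p_{J+1}$, because $h_{J+1}>1$. By \eqref{rej2},
\begin{equation}\label{rec}
b_{j-1}\le C_0(e_j+\eps_jb_j+p_j),\qquad j=1,\dots,J.
\end{equation}
Multiply by $\eps_{j-1}$, sum over $j\ge2$, and use $C_0\eps_{j-1}\le1/2$. This gives
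$$
\sum_{j=1}^J\eps_jb_j\le\sum_{j=1}^Je_j+2C_0\sum_{j\ge2}\eps_{j-1}p_j .
$$
Now \eqref{rej1}, and \eqref{rec} with $j=1$, yield
\begin{align*}
\Ex(\hat f_{n,t})&\le t\mu(|g|<t)+C_0\sum_{j=1}^J(e_j+\eps_jb_j)+b_0\\
&\le C\Big(\sum_{j=1}^Je_j+p_1+\sum_{j\ge2}\eps_{j-1}p_j\Big).
\end{align*}
The sum of the $e_j$ is geometric. For the remaining terms, note that
$$
2I_{\{u<14\}}+\sum_{j\ge2}2^j\eps_{j-1}I_{\{u<7\cdot2^j\}}\le C\exp(-u^{1/100}),\qquad u\ge0,
$$
and integrate this with $u=|g|/t$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\G$ be any class and let $\omega$ be a doubling profile. Then there is a classifier $\hat f_n$ such that, for all $P\in\M(\G,\omega)$,
\begin{equation}\label{upper}
\PP\big(\Ex(\hat f_n)\ge Ct\omega(t)\big)\le C\exp\{-cnt^2\omega(t)\},\qquad\forall\,t\ge t_n,
\end{equation}
and $\E\,\Ex(\hat f_n)\le C\lambda_n$. The constants depend only on $K$ and $\tau$.
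\end{theorem}

\begin{proof}
For $k\ge1$ put $u_k=2^kt_n$, $\gamma_k=u_k\omega(u_k)$ and $s_k=nu_k\gamma_k$. By \eqref{deftn}, we have $s_k\ge D(u_k)+1$. Also $s_{k+1}\ge4s_k$. For $t>\tau/2$, \eqref{upper} is trivial if $C$ is large, since $\Ex\le1$. By doubling, it is therefore enough to prove \eqref{upper} for $t=u_k\le\tau$. We consider only such $k$. For them $1\le s_k\le n/8$. Split the sample into three parts of size at least $n/4$.

Using the first part, define
$$
\G_k=\{g'\in\G:\ |g'(X_i)|\ge\tau\text{ for some }i\le\lceil s_k\rceil\}.
$$
As $\mu(|g|<\tau)\le1/2$, we have $g\in\G_k$ with probability at least $1-2^{-s_k}$. The class $\G_k$ is a union of $2\lceil s_k\rceil$ classes of the form appearing in \eqref{defD}. If it $u_k$-shatters $d$ points, then Sauer's lemma, applied to the sign patterns that each of these classes realizes with margin $u_k$, gives
$$
2^d\le2\lceil s_k\rceil\sum_{i\le D(u_k)}\binom di\le2\lceil s_k\rceil\,2^{D(u_k)}(3/2)^d .
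$$
Hence $V(\G_k,u_k)\le Cs_k$. Further, for all $t>0$,
$$
\int\exp\{-(|g|/t)^{1/100}\}\,d\mu\le\omega(t)+\sum_{j\ge0}\omega(2^{j+1}t)\exp(-2^{j/100})\le C\omega(t).
$$
Let $\tilde f_k$ be the classifier of Theorem \ref{th:oracle} for $\G_k$ and $t=u_k$, computed from the second part. Taking $s=s_k$, we obtain
\begin{equation}\label{cand}
\PP\big(\Ex(\tilde f_k)>C\gamma_k\big)\le2^{1-s_k}.
\end{equation}

Let $R'$ be the empirical risk on the third part, and let $\Ex'(f)=R'(f)-R'(f^*)$. We define $\hat f_n=\tilde f_{\hat k}$, where $\hat k$ minimizes $R'(\tilde f_k)+\gamma_k$. For any rule $f$ and any index $l$, the Margin condition gives $\mu(f\ne f^*)\le(\gamma_l+\Ex(f))/u_l$. This bounds the variance of the terms of $\Ex'(f)$. By Bernstein's inequality,
$$
\PP\big(|\Ex'(f)-\Ex(f)|>\Ex(f)/2+\gamma_l\big)\le2e^{-cs_l}.
$$
Fix $k$, and apply this to each $\tilde f_j$ with $l=\max(j,k)$. The exceptional events have total probability at most $2ke^{-cs_k}+2\sum_{j>k}e^{-cs_j}\le Ce^{-cs_k/2}$. Outside them,
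$$
\tfrac12\Ex(\hat f_n)-\gamma_k\le\Ex'(\tilde f_{\hat k})+\gamma_{\hat k}\le\Ex'(\tilde f_k)+\gamma_k\le\tfrac32\Ex(\tilde f_k)+2\gamma_k .
$$
Together with \eqref{cand}, this proves \eqref{upper}. The bound on the expectation follows by summing over $k$, since $\gamma_k\le(2K)^k\lambda_n$ and $s_k\ge4^{k-1}$.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

\subsection{A hypercube of distributions}

We need functions that take the exact values $\pm t$ on a shattered set. They must also share one value at the point $x_0$ of \eqref{defD}, so that observations at $x_0$ carry no information.

\begin{lemma}\label{lem:cube}
Let $\G$ be convex or solid, and let $D(t)\ge2d$ for an integer $d\ge1$. Then there exist distinct points $x_0,\dots,x_d$, a number $b$ with $|b|\ge\tau$, and functions $g_\sigma\in\G$, $\sigma\in\{-1,1\}^d$, such that $g_\sigma(x_0)=b$ and $g_\sigma(x_i)=\sigma_it$ for $i=1,\dots,d$.
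\end{lemma}

\begin{proof}
By symmetry, we may assume that $\G'=\{g\in\G:g(x_0)\ge\tau\}$ $t$-shatters $x_1,\dots,x_{2d}$. These points differ from $x_0$. If $\G$ is solid, it suffices to shrink the shattering functions at $x_0,\dots,x_d$, with $b=\tau$.

Let $\G$ be convex, so that $\G'$ is convex too. Taking convex combinations of pairs of shattering functions, one coordinate at a time, we can realize any vector of $[-t,t]^{2d}$ on $x_1,\dots,x_{2d}$. Choose $g_{\sigma,\sigma'}\in\G'$ with values $t\sigma$ on the first $d$ points and $t\sigma'$ on the last $d$ points. Put $F(\sigma,\sigma')=g_{\sigma,\sigma'}(x_0)$ and $b=\min_\sigma\max_{\sigma'}F(\sigma,\sigma')\ge\tau$.

Suppose that $\min_{\sigma'}F(\sigma,\sigma')\le b$ for every $\sigma$. Then, for every $\sigma$, a convex combination of two functions $g_{\sigma,\sigma'}$ equals $b$ at $x_0$, and the first $d$ points have the required property. Otherwise, there are $\sigma^1,\sigma^2$ with $F(\sigma^1,\sigma')\le b<F(\sigma^2,\sigma')$ for all $\sigma'$. In this case we combine $g_{\sigma^1,\sigma'}$ with $g_{\sigma^2,\sigma'}$ and use the last $d$ points.
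\end{proof}

Let $t\le\tau$. Give mass $\omega(t)/d$ to each of $x_1,\dots,x_d$ and the remaining mass to $x_0$. Let $P_\sigma$ have this marginal and the regression function $g_\sigma$. The quantity $\mu(|g_\sigma|<u)$ equals $0$ for $u\le t$ and $\omega(t)$ for $t<u\le\tau$. Thus $P_\sigma\in\M(\G,\omega)$. Under $P_\sigma$,
\begin{equation}\label{hamming}
\Ex(f)\ge\frac{t\omega(t)}d\,\#\{i:\ f(x_i)\ne\sigma_i\}.
\end{equation}
If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback divergence between the laws of the samples is
\begin{equation}\label{kl}
\mathrm{KL}(P_\sigma^n,P_{\sigma'}^n)=\frac{n\omega(t)}d\,t\log\frac{1+t}{1-t}\le\frac{4nt^2\omega(t)}d .
\end{equation}

\subsection{Lower bound for convex and solid classes}

\begin{theorem}\label{th:lower}
Let $\G$ be convex or solid, with $D(t_0)\ge2$ for some $t_0\in(0,\tau]$. Let $\omega$ be a doubling profile and $\M=\M(\G,\omega)$. Then
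$$
AC_n(\M,t\omega(t))\ge\tfrac14\exp\{-4nt^2\omega(t)\},\qquad0<t\le t_0,
$$
and $AC_n(\M,c\lambda_n)\ge1/8$, where $c>0$ depends only on $K$ and $t_0$.
\end{theorem}

\begin{proof}
For the first bound take $d=1$. Any test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ (\cite{TsyBook}, Theorem 2.2). It remains to use \eqref{hamming} and \eqref{kl}.

For the second bound take $t=\min(t_0,1/16)\,t_n$. Then $t\le t_0$, so that $D(t)\ge2$. By \eqref{deftn},
$$
D(t)+1\ge D(t_n/2)+1>n(t_n/2)^2\omega(t_n/2)\ge64\,nt^2\omega(t).
$$
Since $\lfloor N/2\rfloor\ge(N+1)/4$ for integers $N\ge2$, there is an integer $d\ge16nt^2\omega(t)$ with $2\le2d\le D(t)$. For this $d$, the divergence in \eqref{kl} is at most $1/4$. By Pinsker's inequality, the corresponding total variation distance is at most $1/2$. Assouad's lemma (\cite{TsyBook}, Theorem 2.12) shows that, for any classifier and some $\sigma$, the expected number of errors in \eqref{hamming} is at least $d/4$. This number is at most $d$, so it is at least $d/8$ with probability at least $1/8$. On that event, $\Ex(\hat f_n)\ge t\omega(t)/8\ge c\lambda_n$ by doubling.
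\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} give \eqref{main1} and \eqref{main3} for every doubling profile. For the power profile and $t\le\tau$, the relation $\lambda\asymp t\omega(t)$ means $t^2\omega(t)\asymp\lambda^{\frac{2+\alpha}{1+\alpha}}$. This gives \eqref{main2} with $\lambda_0=C_Mt_0^{1+\alpha}$.

\subsection{Necessity of the doubling condition}

Massart and N\'ed\'elec \cite{MN} showed that rich VC classes incur an additional logarithm when the margin is bounded away from zero. The same mechanism works whenever doubling fails.

\begin{theorem}\label{th:irregular}
If the profile $\omega$ is not doubling, then there are two non-degenerate solid classes with the same function $D$ such that the ratio of their minimax risks is unbounded in $n$.
\end{theorem}

\begin{proof}
Let $\X=\{0,1,2,\dots\}$. Let $\G_1$ consist of the functions $\X\to[-1,1]$ that are nonnegative outside $\{1,2\}$. Let $\G_2$ consist of those that are negative at no more than two points. Both classes have $D(t)=2$ for $0<t\le1$. Take a sequence of values $u$ along which $\omega(2u)/\omega(u)\to\infty$. Necessarily $u\to0$. Put $n=\lceil1/(u^2\omega(u))\rceil$.

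For $\G_1$, use the majority vote at the points $1$ and $2$, and predict $1$ elsewhere. Consider one of these two points, with mass $p$ and $|g|=v$. By Chernoff's bound, it contributes at most $pv\,e^{-npv^2/2}$ to the expected excess risk. If $v\ge u$, this is at most $2/(nu)$. If $v<u$, then $p\le\omega(u)$, and it is at most $u\omega(u)\le2/(nu)$. So the minimax risk is at most $4/(nu)$.

For $\G_2$, put $t=2u$, $S=nt^2\omega(t)$ and $N=\lceil64S/\log S\rceil$. Note that $S\to\infty$. Give mass $\omega(t)/N$ to each of the points $1,\dots,N$ and the remaining mass to $0$. For $1\le i\le N$, let $g_i(0)=1$, $g_i(i)=-t$, and $g_i=t$ elsewhere. These $N$ distributions belong to $\M(\G_2,\omega)$ once $t\le\tau$. As in \eqref{kl}, the divergences between their samples are at most $8S/N$, which is at most $\frac14\log N$ for large $S$. By Fano's inequality, for some $i$ the classifier differs from the Bayes rule on $\{1,\dots,N\}$ with probability at least $1/2$. The minimax risk is therefore at least $t\omega(t)/(2N)\ge c\log S/(nu)$.
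\end{proof}

\subsection{Application to particular classes of distributions}

Let $\omega$ be the power profile. By \eqref{main1}--\eqref{main3}, finding the $AC$-function of a class reduces to counting shattered points.

\smallskip
{\it Classes with bounded entropy.} Functions that $t$-shatter $d$ points contain $2^d$ elements at mutual sup-norm distance at least $2t$. A sup-norm entropy bound $B\eps^{-r}$ therefore gives $D(t)=O(t^{-r})$. Theorem \ref{th:upper} then recovers, under \eqref{margin}, the exponential bound and the critical level $n^{-\frac{1+\alpha}{2+\alpha+r}}$ of Theorem 1 in \cite{Pent}.

\smallskip
{\it VC classes of Bayes rules.} Let $\G$ consist of all $g$ such that $fg\ge0$ for some $f$ in a class of VC dimension $d\ge3$. This class is solid, and $d-1\le D(t)\le d$ for $t\le1$. For $n\ge d$ we get $\lambda_n\asymp(d/n)^{\frac{1+\alpha}{2+\alpha}}$, which is the rate of \cite{HWX}. The classifier of \cite{HWX} has the additional property of belonging to the class.

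\smallskip
{\it Bounded variation.} Let $\G$ consist of the functions $[0,1]\to[-1,1]$ with total variation at most $1$. This class is convex and has infinite sup-norm entropy. Alternating signs show that $D(t)\le1+1/(2t)$, and step functions show that $D(t)\ge\lfloor1/(4t)\rfloor$. Hence $\lambda_n\asymp n^{-\frac{1+\alpha}{3+\alpha}}$.

\smallskip
{\it Linear and kernel classes.} Let $\X$ be the unit ball of a separable Hilbert space of dimension $3\le d\le\infty$, and let $\G=\{\langle w,\cdot\rangle:\|w\|\le1\}$. If $k$ points are $t$-shattered, then $k\le d$, and averaging over the signs gives $kt\le\E\|\sum_i\sigma_ix_i\|\le\sqrt k$. Orthonormal points give $D(t)\ge\min(d-1,\lfloor3/(4t^2)\rfloor)$. Thus, uniformly in $d$ and $n$,
$$
\lambda_n\asymp\min\Big\{\Big(\frac dn\Big)^{\frac{1+\alpha}{2+\alpha}},\ n^{-\frac{1+\alpha}{4+\alpha}}\Big\}.
$$
The same formula holds for the solid class of all products $m(x)\langle w,x\rangle$, where $\|w\|\le1$ and $m:\X\to[0,1]$ is an arbitrary measurable function, because this class has the same $D$. Its fat-shattering dimension is infinite at all small scales, and its members cannot be estimated at any uniform rate. Nevertheless, its $AC$-function obeys the same two-sided bounds as that of the linear class.

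\end{document}
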